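# High-Dimensional Rank Scans with Vanishing Trimming: A Transport Representation and Staircase Null Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum of Zhang's likelihood-ratio rank statistic over many coordinates and candidate change points has a Gumbel null limit when a fixed fraction of the sample is trimmed from each end. We determine what happens when this fraction tends to zero. The statistic is exactly a Wasserstein cost between rank scores and the logistic law. This yields two-sided finite-sample bounds for its null quantiles at every split, and the growth rate of the entropy Hardy constant that governs the fixed-trimming theory. Under vanishing trimming, the scan follows a staircase function of the logarithm of the dimension. Between the steps we obtain a Gumbel limit with explicit constants, and at the steps a limit law with atoms. Without trimming, there are infinitely many ranges of polynomial dimension in which the scan equals a deterministic number with probability tending to one.

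## 1 Introduction

A change-point scan is usually restricted to splits that leave at least $m$ of the $n$ observations on each side. For standardized partial sums this restriction is mild. Removing it adds a term of order $\log\log n$ to the squared statistic and leads to a Gumbel law (Darling and Erdős, 1956; Csörgő and Horváth, 1997). Gumbel limits also hold for maxima of mean-change scans over a growing number $p$ of coordinates (Jirak, 2015; Wang and Feng, 2023; Yan et al., 2026).

For changes in distribution, Zhao and Feng (2026) scan the two-sample rank statistic of Zhang (2006). They take $m=\lceil\eta n\rceil$ with $\eta$ fixed and prove a Gumbel limit in polynomial dimension. Their normalization has a boundary phase, determined by the best constant $b_\eta$ in a Hardy inequality for Bernoulli relative entropy. They characterize $b_\eta$ by a differential equation, prove $4\le 1/b_\eta\le 2/\{\eta(1-\eta)\}$, and evaluate it numerically at $\eta=0.1$. Their tail estimates keep the split fraction away from zero and one. To our knowledge, theirs is the only sharp null theory for this scan.

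In the boundary phase, trimming affects the leading order of the critical value. This raises the question studied here: *what becomes of the boundary phase, and of the Gumbel law, when $m/n\to0$?* The question arises whenever early or recent changes are of interest.

Our approach draws on several earlier ideas. Zhang (2002) wrote a one-sample likelihood-ratio integral as a sum of squared logit differences, and our representation is a two-sample rank version of that calculation. Wasserstein distances of empirical measures are studied by del Barrio et al. (2005) and Bobkov and Ledoux (2019), and their reverse-submartingale property is used by Manole and Ramdas (2023). Our main probabilistic tool is the transport inequality of Talagrand (1996) for the exponential law. The extremal configurations resemble those of truncated heavy-tailed sums, whose large deviations use the fewest possible big jumps (Klein et al., 2020; Kerriou and Mörters, 2022).

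The answer is expressed through $L=\log(n/m)$ and the continuous staircase
$$\Upsilon(x)=\lfloor x\rfloor+(x-\lfloor x\rfloor)^2 .$$
The paper makes three contributions.

(i) We bound the null quantiles of the statistic from both sides, with absolute constants, for every sample size and split. It follows that $1/b_\eta\sim\frac12\log(1/\eta)$.

(ii) We find the leading order of the scan for every $m=o(n)$, from polynomial dimension up to $\log p=o(n)$. If $m\to\infty$ and $\log p\le mL$, it is $L^2\,\Upsilon(\log p/L)/\sqrt{8\log m}$.

(iii) We derive limit laws. If $m\to\infty$ and $\log m/\log n\to\beta<1$, the limit is Gumbel between the steps of $\Upsilon$ and has atoms at the steps. For fixed $m$, Gumbel phases and deterministic phases both occur infinitely often.

Section 2 gives the representation and the fixed-split results. Section 3 treats the scan, and Section 4 concludes. Proofs are in Appendices A–C.

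**Notation.** Write $N=\log n$, $[n]=\{1,\dots,n\}$ and $L_k=\log(n/k)$. The binary entropy is $h(u)=-u\log u-(1-u)\log(1-u)$, the digamma function is $\psi$, and $\chi_i=\int_{i-1}^i\log v\,dv$. The standard logistic law is $\Lambda$, and $W_2$ is the quadratic Wasserstein distance. Positive constants $c,C$ may change between occurrences. They are absolute in Section 2 and Appendices A–B, and may depend on fixed parameters elsewhere.

## 2 Model and transport representation

### 2.1 Model and standardized scan

Throughout, the $n$ observation vectors in $\mathbb R^p$ are independent and identically distributed with continuous margins. The ranks $R_1,\dots,R_n$ of one coordinate form a uniform permutation. For a split $k$, put $A_k=\{R_1,\dots,R_k\}$ and $C_l=|A_k\cap[l]|$. Define
$$T_k=\sum_{l=1}^{n-1}\omega_lG_l,\qquad \omega_l=\frac1{l-1/2}+\frac1{n-l+1/2},$$
$$G_l=nh\Big(\frac ln\Big)-kh\Big(\frac{C_l}k\Big)-(n-k)h\Big(\frac{l-C_l}{n-k}\Big).$$
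Thus $T_k$ is a constant minus $n$ times Zhang's two-sample statistic $Z_A$. Let $\mu_{n,k}$ and $\sigma_{n,k}^2$ be its mean and variance, and let $T_{j,k}$ be its value in coordinate $j$. The MAX scan of Zhao and Feng (2026), with minimum segment length $m$, is
$$S_m=\max_{j\le p}\ \max_{m\le k\le n-m}\frac{T_{j,k}-\mu_{n,k}}{\sigma_{n,k}} .$$
Time reversal exchanges $T_k$ and $T_{n-k}$. We adopt the dependence conditions that they use for the coordinate maximum.

**Assumption 2.1.** The observations have a Gaussian copula with correlations $r_{jl}$, and $\max_{j\ne l}|r_{jl}|$ is bounded away from one. There are symmetric neighborhoods $\mathcal B_j\ni j$ with $\max_j|\mathcal B_j|=p^{o(1)}$ and $\max_j\sum_{l\notin\mathcal B_j}|r_{jl}|=o(1/\log p)$.

This assumption is used only through their Poisson reduction (Zhao and Feng, 2026, Proposition C.6). If $E_1,\dots,E_p$ are the same measurable event evaluated on the $p$ latent Gaussian columns, then
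$$p\,\mathbb P(E_1)\to\lambda\quad\Longrightarrow\quad\mathbb P(\text{no }E_j\text{ occurs})\to e^{-\lambda}.\tag{2.1}$$
They prove this for $0<\lambda<\infty$. It extends to $\lambda=0$ by a union bound, and to $\lambda=\infty$ by passing to subevents.

### 2.2 Representation and null moments

Define the scores $z_r=\psi(r-\frac12)-\psi(n-r+\frac32)$. For a nonempty $A\subseteq[n]$, let $\pi_A$ be the uniform law on $\{z_r:r\in A\}$, and put
$$V(A)=\tfrac12|A|\,W_2^2(\pi_A,\Lambda).$$

**Proposition 2.2 (Transport representation).** For every permutation and $1\le k<n$,
$$T_k=V(A_k)+V(A_k^c)-V([n]),\qquad 0\le V([n])\le C .$$

**Proposition 2.3 (Null moments at all splits).**

(i) Uniformly in $1\le k\le n/2$, $\ 0\le\mu_{n,k}=\log k+O(1)$ and $\sigma_{n,k}^2=2\log k+O(1)$.

(ii) There is a constant $v_*$ such that $\sigma_{n,k}^2-2\log k\to v_*$ whenever $k\to\infty$ and $k/n\to0$.

(iii) For fixed $k$, $\sigma_{n,k}\to\sigma_k\in(0,\infty)$.

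### 2.3 Finite-sample quantiles

An extreme pooled rank falls in a segment of length $k$ with probability $e^{-L_k}$. Its score must then travel a distance of about $L_k$, at cost $L_k^2/2$. This suggests the function
$$Q(y,L)=\max\Big\{\tfrac12\sum_i x_i^2:\ 0\le x_i\le L,\ \sum_i x_i\le y\Big\}=\tfrac12L^2\,\Upsilon(y/L).$$
It is nondecreasing in both arguments, $L$-Lipschitz in $y$ and $y$-Lipschitz in $L$. It also satisfies $\frac14y(y\wedge L)\le Q(y,L)\le\frac12yL$.

**Theorem 2.4 (Null quantiles).** Let $1\le k\le n/2$ and $L=L_k$. Then
$$\mathbb P\{T_k>Q(y,L)+C\sqrt L\,(y+N)\}\le e^{-y},\qquad y\ge0,$$
$$\mathbb P\{T_k\ge Q(y,L)-C(y+N)\}\ge e^{-y},\qquad 0\le y\le kL .$$
Moreover, $T_k\le\frac12kL^2+CkL^{3/2}$ for every permutation.

For $0<\eta<1/2$, let $h_\eta(x)$ be the relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(\eta)$. By Zhao and Feng (2026, Proposition C.14), $b_\eta$ is the largest $b$ such that
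$$b\int_0^\infty h_\eta\Big(\frac1s\int_0^sf\Big)ds\le\int_0^\infty h_\eta(f(s))\,ds$$
for all measurable $f:(0,\infty)\to[0,1]$.

**Corollary 2.5 (Entropy Hardy constant).** For $0<\eta<1/2$,
$$\tfrac12\log(1/\eta)-C\le 1/b_\eta\le\tfrac12\log(1/\eta)+C\sqrt{\log(1/\eta)} .$$

The fixed-trimming boundary phase begins at $p=n^{\gamma_c}$, where $\gamma_c=(q_c-1)^2/(4q_c)$ and $q_c=(1-4b_\eta)^{-1/2}$. Hence $\gamma_c\sim4/\log^2(1/\eta)$. Every polynomial dimension lies in that phase once $\eta$ is small enough.

## 3 Asymptotic null distributions under vanishing trimming

### 3.1 The leading order

Put $y_k=\min(\log p,\,kL_k)$.

**Theorem 3.1 (Staircase law).** Suppose that Assumption 2.1 holds, $m/n\to0$, $\liminf\log p/N>0$ and $\log p=o(n)$. Then
$$\frac{S_m}{\mathfrak M_n}\xrightarrow{\mathbb P}1,\qquad \mathfrak M_n=\max_{m\le k\le n/2}\frac{Q(y_k,L_k)}{\sigma_{n,k}} .$$
If also $m\to\infty$ and $\log p\le mL_m$, then $\mathfrak M_n\sim L_m^2\,\Upsilon(\log p/L_m)/\sqrt{8\log m}$.

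By Corollary 2.5, substituting $\eta=m/n$ into the fixed-trimming formula predicts the unstandardized level $\frac12L_m^2\rho$, where $\rho=\log p/L_m$. The true level is $\frac12L_m^2\Upsilon(\rho)$. For bounded $\rho$, these agree only at the integers.

### 3.2 Diverging minimum segment length

A *pattern* $\mathbf r=(r_1<\dots<r_a;\ r_1'<\dots<r_b')$ consists of two possibly empty lists of positive integers. It represents the low ranks $r_i$ and the high ranks $n+1-r_i'$. Let $\mathcal P_q$ be the set of patterns with $a+b=q$, and put
$$g(\mathbf r)=\sum_{i\le a}\{\psi(r_i-\tfrac12)-\chi_i\}+\sum_{i\le b}\{\psi(r_i'+\tfrac12)-\chi_i\}.$$
Write $L=L_m$ and $\sigma_n^*=\min_{m\le k\le n/2}\sigma_{n,k}$. For $\rho>0$ and $0\le\beta<1$, define
$$q=\lceil\rho\rceil,\qquad\delta=\rho-q+1,\qquad\kappa=\frac{4\beta q\delta}{4\beta\rho+(1-\beta)\Upsilon(\rho)} .$$
Since $q\delta\le\rho$, we have $0\le\kappa<1$.

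**Theorem 3.2 (Limit laws).** Suppose that Assumption 2.1 holds, $m\to\infty$ and $\log m/N\to\beta\in[0,1)$.

(i) If $\log p/L\to\rho\in(0,\infty)$ and $\rho$ is not an integer, then for every $x$,
$$\mathbb P\Big\{\frac{\sigma_n^*S_m-Q(\log p,L)}{\log p-(q-1)L}\le x\Big\}\to\exp(-\mathcal Ce^{-x}),$$
where
$$\mathcal C=\frac2{1-\kappa}\sum_{\mathbf r\in\mathcal P_{q-1}}\big(e^{\chi_{a+1}}+e^{\chi_{b+1}}\big)e^{-g(\mathbf r)/\delta}<\infty .$$

(ii) If $p(m/n)^q\to\lambda\in(0,\infty)$ for an integer $q\ge1$, then $\kappa=4\beta/(1+3\beta)$ and, at continuity points,
$$\mathbb P\Big\{\frac{\sigma_n^*S_m-qL^2/2}{L}\le x\Big\}\to\exp\Big\{-2\lambda\sum_{\mathbf r\in\mathcal P_q:\ g(\mathbf r)<-x}e^{-\kappa(x+g(\mathbf r))}\Big\}.$$

Part (i) gives analytic critical values with no unknown parameters. The law in part (ii) is bounded above and has an atom at every point $-g(\mathbf r)$. It arises for ordinary choices. With $p=n$ and $m=\lceil\sqrt n\rceil$, it puts mass $1-e^{-2}\approx0.86$ on its right endpoint.

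### 3.3 The untrimmed scan

Let $m$ be fixed, with $m=1$ giving the untrimmed scan. For noninteger $\gamma>0$, put
$$\sigma^{(\gamma)}=\min_{k\ge m\vee\gamma}\sigma_k,\qquad f_-(\gamma)=\max_{m\le k<\gamma}\frac k{\sigma_k},\qquad f_+(\gamma)=\frac{\Upsilon(\gamma)}{\sigma^{(\gamma)}},$$
where an empty maximum is zero. Let $s_n$ be the largest value of $(T_k-\mu_{n,k})/\sigma_{n,k}$ over all permutations and all $m\le k<\gamma$.

**Theorem 3.3 (Deterministic and Gumbel phases).** Suppose that Assumption 2.1 holds, $m$ is fixed, and $\log p/N\to\gamma$ for a noninteger $\gamma>0$. Then $S_m/N^2\to\frac12\max\{f_-(\gamma),f_+(\gamma)\}$ in probability.

(i) If $f_-(\gamma)>f_+(\gamma)$, then $\mathbb P(S_m=s_n)\to1$.

(ii) If $f_-(\gamma)<f_+(\gamma)$, then $(S_m-\mathfrak b_n)/\mathfrak a_n$ converges to the standard Gumbel law. Here $\mathfrak a_n=(\gamma-\lfloor\gamma\rfloor)N/\sigma^{(\gamma)}$, and $\mathfrak b_n$ is the $e^{-1}$ quantile of $S_m$.

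Each case holds on open intervals of arbitrarily large $\gamma$. Between consecutive integers, $f_-=f_+$ at no more than one point.

In case (i), no normalization gives a nondegenerate limit. With a fixed number of whole-vector permutations, the permutation $p$-value then equals one with null probability tending to one.

## 4 Conclusion

The transport representation identifies the boundary phase as the cost of moving extreme logistic scores. Under fixed trimming, many extreme ranks share this cost. When $\log(n/m)$ is comparable with $\log p$, only finitely many do, which produces the staircase, the atoms and the deterministic phases. In polynomial dimension, removing the trimming raises the order of the critical value from $\sqrt{\log n}$ to $\log^2n$.

We obtain only the leading order when $\log m/\log n\to1$, when the dimension is superpolynomial, and at the transitions excluded from Theorems 3.2 and 3.3. The normalizations are logarithmic in $n$, and we have not assessed their accuracy at moderate sample sizes. Other choices of scores in Proposition 2.2 may give scans that need no trimming.

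## References

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1–28.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261, no. 1259.

Csörgő, M. and Horváth, L. (1997). *Limit Theorems in Change-Point Analysis*. Wiley.

Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23, 143–155.

del Barrio, E., Giné, E. and Utzet, F. (2005). Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. *Bernoulli* 11, 131–189.

Gozlan, N. (2007). Characterization of Talagrand's like transportation-cost inequalities on the real line. *J. Funct. Anal.* 250, 400–425.

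Jirak, M. (2015). Uniform change point tests in high dimension. *Ann. Statist.* 43, 2451–2483.

Kerriou, C. and Mörters, P. (2022). The fewest-big-jumps principle and an application to random graphs. arXiv:2206.14627.

Klein, T., Lagnoux, A. and Petit, P. (2020). Large deviation results for triangular arrays of semiexponential random variables. arXiv:2010.09276.

Manole, T. and Ramdas, A. (2023). Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inform. Theory* 69, 4641–4658.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 587–600.

Vatutin, V. A. and Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.* 27, 734–743.

Wang, G. and Feng, L. (2023). Computationally efficient and data-adaptive changepoint inference in high dimension. *J. R. Stat. Soc. B* 85, 936–958.

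Yan, G., Zhuang, D. and Feng, L. (2026). Analytically calibrated upper L-statistics for high-dimensional mean change-point testing. arXiv:2611.04364.

Zhang, J. (2002). Powerful goodness-of-fit tests based on the likelihood ratio. *J. R. Stat. Soc. B* 64, 281–294.

Zhang, J. (2006). Powerful two-sample tests based on the likelihood ratio. *Technometrics* 48, 95–103.

Zhao, P. and Feng, L. (2026). Nonparametric change-point detection and inference for high-dimensional distributions. arXiv:2609.14380.

## Appendix A. Transport representation and tail bounds

### A.1 Deterministic estimates

For $A=\{r_1<\dots<r_k\}$, define the targets and displacements
$$c_{i,k}=k\int_{(i-1)/k}^{i/k}\operatorname{logit}v\,dv=\chi_i-\chi_{k+1-i},\qquad d_i=d_i(A)=z_{r_i}-c_{i,k}.$$
We have $0\le\log i-\chi_i\le1/i$, $\psi(\frac12)>-2$, and $\log x<\psi(x+\frac12)<\log(x+\frac12)$. Therefore
$$\Big|c_{i,k}-\log\frac i{k+1-i}\Big|\le\frac1{i\wedge(k+1-i)},\qquad\Big|z_r-\log\frac r{n+1-r}\Big|\le\frac3{r\wedge(n+1-r)}.\tag{A.1}$$
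The monotone coupling is optimal for $W_2$. The variance of $\operatorname{logit}$ on the $i$th cell is $O(\{i\wedge(k+1-i)\}^{-2})$, so
$$V(A)=\tfrac12\|d(A)\|^2+O(1).\tag{A.2}$$

*Proof of Proposition 2.2.* We have $c_{i,k}=k\{h((i-1)/k)-h(i/k)\}$ and $z_{l+1}-z_l=\omega_l$. Expanding the square and summing by parts gives
$$V(A)=\frac12\sum_{r\in A}z_r^2+\frac{k\pi^2}6-k\sum_{l=1}^{n-1}\omega_l\,h\Big(\frac{|A\cap[l]|}k\Big).\tag{A.3}$$
The first two terms are additive over disjoint sets, which proves the identity. Equations (A.1) and (A.2) bound $V([n])$. ∎

Let $H_K(x)=\min_v\{|x-v|+v^2/(2K)\}$ be the Huber function. It equals $x^2/(2K)$ for $|x|\le K$ and $|x|-K/2$ otherwise, and
$$\frac{x^2}2=KH_K(x)+\frac12(|x|-K)_+^2,\qquad H_{K+K'}(x+x')\le H_K(x)+\frac{x'^2}{2K'}.\tag{A.4}$$
Put $\Theta_K(A)=\sum_iH_K(d_i)$.

**Lemma A.1.** Let $|A|=k<n$ and $L=L_k$.

(a) For $K\ge48$ and $\Theta=\Theta_K(A)$, $\ V(A)\le Q(\Theta,L)+(K+4)\Theta+C$.

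(b) With $\mathcal N=\#\{i:|d_i|>1\}$, $\ \max_i|d_i|\le\max(-d_1,d_k,1)+2\log(1+\mathcal N)+2$.

(c) Deleting $J$ elements from $A$ changes the displacement vector of the remaining elements by at most $CJ$ in Euclidean norm.

*Proof.* (a) Fix $u\ge0$. Suppose that $-d_i>L+K+u$, and put $j=k+1-i$. Since $r_i\ge i$, (A.1) gives $-d_i\le L+\log(k/j)+4$. Hence $je^u<k/2$.

For an integer $j'\in[j,je^u]$, put $i'=k+1-j'$. Then $c_{i,k}-c_{i',k}\le u+3$ and $z_{r_{i'}}\le z_{r_i}$. Thus $-d_{i'}>L+K-3$ and $H_K(d_{i'})\ge L+1$. There are at least $j(e^u-1)$ such integers.

Let $\nu(u)=\#\{i:-d_i>L+K+u\}$. The largest corresponding $j$ is at least $\nu(u)$. So both $\nu(u)$ and $\nu(u)(e^u-1)$ are at most $\Theta/(L+1)$. Treating positive displacements symmetrically, we obtain
$$\#\{i:|d_i|>L+K+u\}\le4e^{-u}\Theta/(L+1).$$
With $a_i=(|d_i|-K)_+$, it follows that
$$\sum_i\{a_i^2-(a_i\wedge L)^2\}=\int_0^\infty2(L+u)\,\#\{i:a_i>L+u\}\,du\le8\Theta .$$
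Also $\sum a_i\le\Theta$, so $\frac12\sum(a_i\wedge L)^2\le Q(\Theta,L)$. Now use (A.2) and (A.4).

(b) Given $i$, let $i_0\le i$ be the largest index with $-d_{i_0}\le1$, or $i_0=1$ if there is none. Then $i-i_0\le\mathcal N$, and
$$-d_i\le-d_{i_0}+c_{i,k}-c_{i_0,k}\le-d_{i_0}+2\log(1+\mathcal N)+2 .$$
The other sign is symmetric.

(c) Suppose that a remaining element has positions $i$ and $j$ from the two ends of the reduced set. Its positions in $A$ exceed these by at most $J$. Its target therefore changes by at most $CJ(1/i+1/j)$, and these bounds are square summable. ∎

### A.2 Concentration

Talagrand (1996, Theorem 1.2) proved that, for $0<\alpha<1$, the cost of transporting any law to the Laplace law $\frac12e^{-|x|}dx$ is at most its relative entropy, for the cost function
$$w_\alpha(x)=(\alpha^{-1}-1)(e^{-\alpha|x|}-1+\alpha|x|).$$
We use the tensorized dual form (Bobkov and Götze, 1999; Gozlan, 2007). For independent Laplace variables $X_1,\dots,X_k$ and continuous $f\ge0$,
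$$\mathbb E\exp\Big[\inf_{x\in\mathbb R^k}\Big\{f(x)+\sum_iw_\alpha(X_i-x_i)\Big\}\Big]\le e^{\mathbb Ef(X)}.\tag{A.5}$$

**Lemma A.2.** For $1\le k<n$, $K\ge48$ and $y\ge0$,
$$\mathbb P\{\Theta_K(A_k)>y+C(y+N)/K\}\le e^{-y}.$$

*Proof.* Put $\alpha=24/K$. The function $w_\alpha(x)/(1-\alpha)$ is at least $|x|-1/\alpha$, and its ratio to $x^2$ decreases in $|x|$. It therefore dominates $H_{2/\alpha}$.

The map $\tau(x)=\operatorname{sgn}(x)\log(2e^{|x|}-1)$ sends the Laplace law to $\Lambda$. With $s=|x-x'|$, it satisfies $|\tau(x)-\tau(x')|\le s+(s\wedge2)$. For $K'\ge2$, separating the cases $s\le K'$ and $s>K'$ shows that $H_{4K'}(s+(s\wedge2))\le H_{K'}(s)$. Hence
$$w_\alpha(x-x')\ge(1-\alpha)H_{K/3}\{\tau(x)-\tau(x')\}.$$

Apply (A.5) with $f(x)=(1-\alpha)\frac3{2K}\sum_i\{\tau(x_{(i)})-c_{i,k}\}^2$. The $i$th order statistic $Z_{(i)}$ of $k$ logistic variables has mean $\psi(i)-\psi(k+1-i)$ and variance $\psi'(i)+\psi'(k+1-i)$. Thus $\mathbb Ef(X)\le CN/K$. Sorted matching minimizes a convex cost, so (A.4) gives
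$$\mathbb E\exp\Big\{(1-\alpha)\sum_iH_{2K/3}(Z_{(i)}-c_{i,k})\Big\}\le e^{CN/K}.$$

Now generate the ranks from $n$ independent logistic variables, of which these are the first $k$. Given the ranks, $Z_{(i)}$ has mean $\bar z_{r_i}$, where $\bar z_r=\psi(r)-\psi(n+1-r)$. By Jensen's inequality, the last bound holds with $\bar z_{r_i}$ in place of $Z_{(i)}$. Since $\sum_r(z_r-\bar z_r)^2\le C$, another use of (A.4) gives $\mathbb Ee^{(1-\alpha)\Theta_K(A_k)}\le e^{CN/K}$. Markov's inequality completes the proof. ∎

Write $V_k=V(A_k)$ and $V_k'=V(A_k^c)$. Lemmas A.1(a) and A.2, with $K=48\sqrt{1+L_k}$, give
$$\mathbb P\{V_k>Q(y,L_k)+C\sqrt{1+L_k}\,(y+N)\}\le e^{-y}.\tag{A.6}$$
Since $V'_k$ has the law of $V_{n-k}$, a union bound also gives
$$\mathbb P\Big\{\max_{k\le n/2}V_k'>C(y+N)\Big\}\le e^{-y}.\tag{A.7}$$

*Proof of Theorem 2.4.* The upper bound follows from (A.6) and (A.7) at $y+\log2$. Every value of $A_k$ has probability $\binom nk^{-1}\ge e^{-k(L+1)}$. The upper-tail event is therefore empty at $y=k(L+1)+1$. Since $kL\ge cN$, this proves the deterministic bound.

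For the lower bound, write $y=a(L+1)+w$, where $a<k$ is a nonnegative integer and $0\le w<L+1$. With $(x)_a$ denoting a falling factorial,
$$\mathbb P([a]\subseteq A_k)=(k)_a/(n)_a\ge e^{-a(L+1)}.$$
On this event, $-d_i\ge L-4$ for $i\le a$.

If $w\ge3$, require also that $A_k$ contain one of the next $r=\lceil2(a+1)e^{L-w}\rceil$ ranks. Since $k-a\ge k/(a+1)$, the conditional probability is at least
$$1-\{1-(k-a)/n\}^r\ge\tfrac12\min(1,2e^{-w})=e^{-w}.$$
Here $a+r\le5(a+1)e^{L-w}\le n/2$, so (A.1) gives $-d_{a+1}\ge w-7$.

In either case, with probability at least $e^{-y}$,
$$T_k\ge V_k-C\ge Q\big(aL+(w\wedge L),\,L\big)-C(y+1).$$
The first argument of $Q$ is at least $y-a-1$, and $L(a+1)\le y+N$. ∎

*Proof of Corollary 2.5.* Zhao and Feng (2026, Theorem C.16) show that, for $k/n\to\eta$ and $x>1$,
$$-N^{-1}\log\mathbb P(T_k>xN)\to\sup_{0\le\vartheta\le b_\eta}\Big\{\vartheta x-\tfrac12\big(1-\sqrt{1-4\vartheta}\big)\Big\}.$$
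This limit lies in $[b_\eta x-\frac12,\ b_\eta x]$. Put $L=\log(1/\eta)$ and apply Theorem 2.4 with $y=\gamma N$. Since $Q(y,L_k)/N\to\gamma L/2$,
$$b_\eta\{\gamma L/2-C(\gamma+1)\}-1\le\gamma\le b_\eta\{\gamma L/2+C\sqrt L(\gamma+1)\}.$$
Divide by $\gamma$ and let $\gamma\to\infty$. ∎

### A.3 Two bounds for the scan

The empirical measures of an exchangeable sequence form a reverse martingale, and $W_2^2(\cdot,\Lambda)$ is convex. Thus $V_k/k$ is a reverse submartingale. Doob's inequality gives, for $b>0$,
$$\mathbb P\Big\{\max_{k'\ge k}\frac k{k'}V_{k'}>a+b\Big\}\le\frac{\mathbb E(V_k-a)_+}b.\tag{A.8}$$
This also holds when the ranks are sampled without replacement from a fixed subset of $[n]$.

For $u=l/n$, the chi-square bound on relative entropy gives
$$k\{h(u)-\mathbb Eh(C_l/k)\}\le\frac{k\operatorname{Var}(C_l/k)}{u(1-u)}=\frac{n-k}{n-1}.$$
By (A.3), $\mathbb EV_k\le V([n])+\frac{n-k}{n-1}\sum_l\omega_l$. Replacing $k$ by $n-k$ yields
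$$\mathbb EV_k'\le C(1+kN/n).\tag{A.9}$$

## Appendix B. Null moments

*Proof of Proposition 2.3.* Put $t=k/n$, $b_l=l\wedge(n-l)$ and $u_l=\log\{l/(n-l)\}$. Let $D_l=C_l-tl$ and
$$v_l=\operatorname{Var}D_l=t(1-t)l(n-l)/(n-1).$$
Then $v_l\asymp tb_l$ and $\omega_l\asymp1/b_l$. A hypergeometric variable is a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Hence the cumulants of $D_l$ of orders two to six are $O(v_l)$.

*Step 1: expansion of one term.* We have $G_l=\sum_EE\,\phi(\pm D_l/E)\ge0$, where $\phi(x)=(1+x)\log(1+x)-x$. The sum runs over the four expected counts of the $2\times2$ table, which satisfy $\sum_E1/E=n/\{(n-1)v_l\}$.

If $v_l<1$, the bound $\phi(x)\le C|x|^{5/4}$ gives $\|G_l\|_2\le Cv_l^{1/4}$. If $v_l\ge1$, the bound $|\phi(x)-x^2/2|\le|x|^3$ gives $\|G_l-D_l^2/(2v_l)\|_2\le Cv_l^{-1/2}$. In the latter case, let $P_l$ be the orthonormal quadratic polynomial in $C_l$ with positive leading coefficient. The cumulant bounds show that $\|P_l-(D_l^2/v_l-1)/\sqrt2\|_2\le Cv_l^{-1/2}$. Therefore
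$$G_l=\Big(\frac12+\frac{P_l}{\sqrt2}\Big)\mathbf 1(v_l\ge1)+e_l,\qquad\|e_l\|_2\le C\epsilon_l,\qquad\epsilon_l=v_l^{1/4}\wedge v_l^{-1/2}.\tag{B.1}$$
Note that $\sum_l\omega_l\epsilon_l\le C$.

For bounded $k$, (B.1) gives $\|T_k\|_2\le C$. For larger $k$, the set $\{v_l\ge1\}$ is an interval $[l_0,n-l_0]$ with $l_0\asymp n/k$. In both cases $\mu_{n,k}=\log k+O(1)$.

*Step 2: correlations.* For $l<l'$,
$$\mathbb E\{(C_l)_d\mid C_{l'}\}=\frac{(l)_d}{(l')_d}(C_{l'})_d,\qquad\mathbb E\{(k-C_{l'})_d\mid C_l\}=\frac{(n-l')_d}{(n-l)_d}(k-C_l)_d .$$
Neither conditional expectation increases polynomial degree. The orthonormal polynomials are therefore their singular functions, with singular values $\varrho_d$ given by
$$\varrho_d^2=\frac{(l)_d(n-l')_d}{(l')_d(n-l)_d}.$$
The maximal correlation is thus $\varrho_1=e^{-|u_l-u_{l'}|/2}$. Also $\operatorname{Cov}(P_l,P_{l'})=\varrho_2=\varrho_1^2\{1+O(1/b_l+1/b_{l'})\}$. By (B.1),
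$$\operatorname{Cov}(G_l,G_{l'})=\tfrac12\varrho_2\mathbf 1(v_l\wedge v_{l'}\ge1)+\Gamma_{ll'},\qquad|\Gamma_{ll'}|\le C\varrho_1(\epsilon_l+\epsilon_{l'}).\tag{B.2}$$

*Step 3: summation.* Put $U=|u_{l_0}|=\log k+O(1)$. Since $\omega_l=(u_{l+1}-u_l)\{1+O(1/b_l)\}$, the first term of (B.2) contributes
$$\frac12\iint_{[-U,U]^2}e^{-|u-u'|}\,du\,du'+O(1/l_0)=2U-1+e^{-2U}+O(1/l_0)$$
to the variance. Since $\sum_{l'}\omega_{l'}\varrho_1\le C$, the second term contributes $O(1)$. This proves (i).

Under (ii), $l_0\to\infty$ and $U=\log k+o(1)$. By (B.2), the terms of $\sum\omega_l\omega_{l'}\Gamma_{ll'}$ with $v_l$ or $v_{l'}$ outside $[1/B,B]$ have a sum tending to zero as $B\to\infty$, uniformly in $n$. For fixed $B$, the terms from opposite ends have a sum tending to zero. At either end, the counts on the scale $tb_l$ converge, with all moments, to a unit Poisson process. The remaining terms therefore form Riemann sums whose limit does not depend on the sequence $(n,k)$. This proves (ii).

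For fixed $k$, the terms with $b_l\le\epsilon n$ contribute $O\{(k\epsilon)^{1/4}\}$ to $T_k$ in $L^2$. Bounded convergence on the remaining range shows that $\sigma_{n,k}^2$ tends to the variance of
$$k\int_0^1\frac{h_u(\widehat F_k(u))}{u(1-u)}\,du,$$
where $\widehat F_k$ is the empirical distribution function of $k$ uniform variables. This variable is square integrable and unbounded, which proves (iii). ∎

## Appendix C. Null laws of the scan

### C.1 The leading order

*Proof of Theorem 3.1.* We first show that, with probability tending to one, simultaneously for $j\le p$ and $k\le n/2$,
$$T_{j,k}\vee T_{j,n-k}\le Q(y_k,L_k)+C\sqrt{L_k}\,y_k.\tag{C.1}$$
If $y_k=kL_k$, this is the deterministic bound in Theorem 2.4.

For the other splits, use the $O(N^2)$ grid points $\lceil(1+1/N)^i\rceil$. The threshold in (A.6) is $CL_k$-Lipschitz in $y$, so the mean excess over it is at most $CL_ke^{-y}$. Apply (A.8) at each grid point with $b=L_k$ and $y=\log p+3\log N$, and apply (A.7) with the same $y$. The total failure probability over all coordinates is $O(1/N)$. The Lipschitz bounds for $Q$, together with $\log p\ge cN$, give (C.1).

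Since $y_k\ge cN$, we have $Q(y_k,L_k)\ge cy_kL_k$. The relative error in (C.1) is therefore $O(B^{-1/2})$ when $L_k\ge B$. Splits with $L_k<B$ contribute $O_B(\log p/\sqrt N)$ to the scan. This is $o(\mathfrak M_n)$, because $k=\lceil m\vee\log p\rceil=o(n)$ gives $\mathfrak M_n\ge cL_k\log p/\sqrt N$. Hence $S_m\le\{1+o_{\mathbb P}(1)\}\mathfrak M_n$.

The same comparison shows that a split $k$ attaining $\mathfrak M_n$ has $L_k\to\infty$. At this split, apply the lower bound of Theorem 2.4 with $y=y_k-\log N$. Since $\mu_{n,k}=O(N)$, one coordinate exceeds $\{1-o(1)\}\mathfrak M_n$ with probability at least $N/p$. Now use (2.1). The last assertion follows from the monotonicity of $Q$ and Proposition 2.3(i). ∎

### C.2 Localization of exceedances

Assume the conditions of Theorem 3.2, so that $L\asymp N$. Put $\rho_n=\log p/L$ in case (i), and $\rho_n=\rho=q$ in case (ii). In both cases $p\asymp e^{\rho_nL}$. Let $\delta_n=\rho_n-q+1$ and $w=\delta_nL$. Fix $x$, and define the threshold $u_n$ by
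$$\sigma_n^*u_n=Q(\rho_nL,L)+wx .$$

**Lemma C.1.** Fix an integer $J\ge q$ and $c_0>0$. For $1\ge\xi_1\ge\dots\ge\xi_J\ge0$ and $0\le\zeta\le1$, put
$$F_n(\xi,\zeta)=\sum_i\xi_i-\rho_n+\frac3\delta\Big\{\frac12\Upsilon(\rho_n)-\frac12\sum_i\xi_i^2+c_0\zeta\Big\}_+ .$$
Let $\xi^*=(1,\dots,1,\delta_n,0,\dots,0)$, with $\delta_n$ in position $q$. For large $n$,
$$F_n(\xi,\zeta)\ge c\,(\|\xi-\xi^*\|_1+\zeta).$$

*Proof.* Consider first the limiting function, with $\rho$ in place of $\rho_n$. Put $\Sigma=\sum\xi_i$. If $\Sigma<\rho$, then
$$\sum\xi_i^2\le\Upsilon(\Sigma)\le\Upsilon(\rho)-\delta(\rho-\Sigma),$$
so the function is positive. It is also positive if $\Sigma>\rho$. If $\Sigma=\rho$, strict convexity of the square shows that it vanishes only at $(\xi^*,0)$. By compactness and uniform convergence, it suffices to work near this point.

Put $a=\sum_{i<q}(1-\xi_i)$, $b=\xi_q-\delta_n$, $b'=\sum_{i>q}\xi_i$ and $z=a-\delta_nb+c_0\zeta$. Then
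$$F_n=b'+\Big(\frac1{\delta_n}-1\Big)a+\frac{c_0\zeta}{\delta_n}+\Big(\frac{3z_+}\delta-\frac z{\delta_n}\Big)+O(\|\xi-\xi^*\|_1^2).$$
The bracket involving $z$ is at least $|z|$. If $\delta<1$, the linear terms therefore dominate a multiple of $a+|b|+b'+\zeta$. If $\delta_n=1$, the same holds because $b\le0$ and so $z\ge a+|b|$. ∎

Call $\tilde r=r\wedge(n+1-r)$ the *depth* of rank $r$. For an integer $B$, define a family $\mathcal F_B$ of $q$-element rank sets as follows.

- In case (i), $q-1$ elements have depth at most $B$, and one has depth $ve^{L-w}$ with $1/B\le v\le B$.
- In case (ii), all $q$ elements have depth at most $B$.

For one coordinate, an *exceedance* at $k$ means $T_k>\mu_{n,k}+\sigma_{n,k}u_n$. Let $E_n$ be the event of an exceedance in $[m,n/2]$. Let $E_{n,B}$ be the event that an exceedance occurs in $[m,Bm]$ and $A_{Bm}$ contains a member of $\mathcal F_B$.

**Lemma C.2.** $\lim_{B\to\infty}\limsup_n\,p\,\mathbb P(E_n\setminus E_{n,B})=0$.

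*Proof.* Cover $[m,n/2]$ by blocks $[M,2M]\cap[m,n/2]$ with $M=2^jm\le n/2$, and put $\zeta=\log(M/m)/L$. By Proposition 2.3(i), $\sigma_{n,k}/\sigma_n^*\ge1+c\zeta-C/N$ on the block. An exceedance there requires
$$T_k\ge L^2\{\tfrac12\Upsilon(\rho_n)+c_0\zeta\}-CN\tag{C.2}$$
for a constant $c_0>0$. Below, *negligible* means $O(n^{-D})$ for a prescribed large $D$. Only polylogarithmically many such errors occur, so their sum is $o(1/p)$.

*Step 1: extreme ranks.* Put $\epsilon=\delta/72$. Define the *height* of $r$ as $\ell(r)=\log\{n/(M\tilde r)\}\le L$, and call $r$ *extreme* if $\ell(r)\ge\epsilon L$. Let $\mathcal R$ be the set of extreme ranks in $A_{2M}$.

At most $2(n/M)e^{-\ell}$ ranks have height at least $\ell$. Any $s$ given ranks lie in $A_{2M}$ with probability at most $(2M/n)^s$. Hence
$$\mathbb P(A_{2M}\text{ contains distinct ranks of heights at least }\ell_1,\dots,\ell_s)\le4^se^{-\sum\ell_i}.\tag{C.3}$$
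In particular, for a large fixed $J\ge q$, the event $|\mathcal R|>J$ is negligible.

*Step 2: the other ranks.* Condition on $\mathcal R$ and its positions, with $|\mathcal R|\le J$, and delete these ranks from the first $2M$ observations. The remaining sequence is sampled without replacement from the non-extreme ranks. Its law is the unconditional law restricted to an event of probability at least $1-4e^{-\epsilon L}$. Lemma A.2 thus applies to it with an extra factor two. Let $V_k^0$ denote its costs, and put $k_0=M-J$.

For its first $k_0$ terms, (A.1) gives $\max(-d_1,d_{k_0})\le\epsilon L+C$. Outside a negligible event, $\#\{i:|d_i|>1\}\le96\,\Theta_{48}\le CN$. Lemma A.1(b) then gives $\max|d_i|\le K$, where $K=2\epsilon L$. So $V^0_{k_0}\le K\Theta_K+C$.

Lemma A.2 now gives $\mathbb P(V_{k_0}^0>CN+4\epsilon Ly)\le2e^{-y}$ up to a negligible term. Integrate this bound, using $V_{k_0}^0\le n^2$, and apply (A.8) with $2M/k_0\le3$. Up to a negligible term,
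$$\mathbb P\Big(\max_{k\ge k_0}V_k^0>CN+12\epsilon Ly\Big)\le Ce^{-y}.$$

An extreme rank in $A_k$ is among its $J$ lowest or highest elements, so its displacement has size $\ell(r)+O(1)$. Combine Lemma A.1(c) with (A.7), whose exceptional event we discard unconditionally. With conditional probability at least $1-Ce^{-y}$, apart from negligible events,
$$\max_{k\in\text{block}}T_k\le\frac12\sum_{r\in\mathcal R}\ell(r)^2+CN+24\epsilon Ly.\tag{C.4}$$

*Step 3: summation.* Round the heights of $\mathcal R$ down to integers, order them, and pad with zeros to obtain a vector $L\xi\in\mathbb Z^J$. Since $1/(24\epsilon)=3/\delta$, (C.2)–(C.4) bound the probability of an exceedance in the block with this vector by
$$Cp^{-1}e^{-LF_n(\xi,\zeta)}\le Cp^{-1}\exp\{-c\|L\xi-L\xi^*\|_1-c\log(M/m)\},$$
where the inequality is Lemma C.1. The right side is summable over lattice vectors and blocks, with uniformly small tails. If $\|L\xi-L\xi^*\|_1$ and $M/m$ are bounded, then $\mathcal R\in\mathcal F_B$ and $2M\le Bm$ for a fixed $B$ and all large $n$. ∎

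### C.3 The limit laws

*Proof of Theorem 3.2.* Fix $B$. Counting gives $\sum_{U\in\mathcal F_B}\mathbb P(U\subseteq A_{Bm})=O(1/p)$. Given $U\subseteq A_{Bm}$ and its positions, another rank of depth at most $Be^{L-w}$ lies in $A_{Bm}$ with probability $O(e^{-w})$. Hence
$$\mathbb P(E_{n,B})=\sum_{U\in\mathcal F_B}\Pi_U+o(1/p),$$
where $\Pi_U$ is the probability that $U\subseteq A_{Bm}$ and an exceedance occurs in $[m,Bm]$.

*Step 1: typical ranks.* Propositions 2.2 and 2.3 and (A.9) give $\mathbb E|V_k-\log m|=O(\sqrt N)$ for $m/2\le k\le Bm$. Apply (A.8) on a fixed geometric grid, and then let its ratio tend to one. Apply it also to the reversed sequence at index $n-Bm$, using (A.9). We obtain
$$\max_{m/2\le k\le Bm}V_k\le\log m+o_{\mathbb P}(N),\qquad\max_{k\le Bm}V_k'=O_{\mathbb P}(1).$$

Now condition on $U\subseteq A_{Bm}$ and its positions, and delete $U$. The first $Bm$ remaining ranks are within $o(1)$ of their unconditional law in total variation. By Lemma A.1(c), for $m\le k\le Bm$,
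$$T_k-\mu_{n,k}=\frac12\sum_{r\in U\cap A_k}d(r)^2+\mathcal E_k,$$
where $d(r)$ is the displacement of $r$ in $A_k$. Here $\max_k\mathcal E_k\le o_{\mathbb P}(N)$, and $\mathcal E_k=o_{\mathbb P}(N)$ at each prescribed $k$. Both statements are uniform in the conditioning. In particular, an exceedance at a split with $U\not\subseteq A_k$ has conditional probability $o(1)$, since a term of order $N^2$ is missing.

*Step 2: extreme ranks.* Let $k=sm$ and $U\subseteq A_k$. If the $i$th lowest element of $A_k$ is a low rank $r\in U$, its displacement has size
$$L-\log s+\chi_i-\psi(r-\tfrac12)+o(1).$$
For a high rank $n+1-r$, counted from the top, replace $\psi(r-\frac12)$ by $\psi(r+\frac12)$. Let $\mathbf r$ be the pattern of the elements of bounded depth. Squaring and summing gives
$$\frac12\sum_{r\in U}d(r)^2=\sigma_n^*u_n+wy_U-\rho L\log s+o(N),$$
where
$$y_U=\begin{cases}-x-g(\mathbf r)/\delta+\chi-\log v&\text{in case (i)},\\-x-g(\mathbf r)&\text{in case (ii)}.\end{cases}$$
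Here $\chi=\chi_{a+1}$ if the remaining element is low, and $\chi=\chi_{b+1}$ if it is high.

*Step 3: the scan.* Suppose that $\beta>0$. By Proposition 2.3, uniformly for $1\le s\le B$,
$$(\sigma_{n,k}-\sigma_n^*)u_n=\frac{(1-\beta)\Upsilon(\rho)}{4\beta}L\log s+o(N).$$
Therefore
$$T_k-\mu_{n,k}-\sigma_{n,k}u_n=w\{y_U-(q/\kappa)\log s\}+\mathcal E_k+o(N).$$
The deterministic part is largest at the first $k\ge m$ with $U\subseteq A_k$. This split is fixed by the conditioning. Also $\mathbb P(U\subseteq A_{sm})\sim s^qe^{-qL}$. It follows that
$$\Pi_U=e^{-qL}\big\{(e^{\kappa y_U}\wedge B^q)\,\mathbf 1(y_U>0)+o(1)\big\},\tag{C.5}$$
uniformly when $y_U$ is bounded away from zero.

If $\beta=0$, Proposition 2.3 shows that the nonnegative quantity $(\sigma_{n,k}-\sigma_n^*)u_n/L$ diverges uniformly for $s$ bounded away from one. It vanishes at some $s=1+o(1)$. Thus (C.5) holds with $\kappa=0$.

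*Step 4: summation.* Sum (C.5), let $B\to\infty$, and use Lemma C.2. In case (ii), at continuity points,
$$p\,\mathbb P(E_n)\to\lambda\sum_{\mathbf r\in\mathcal P_q:\,g(\mathbf r)<-x}e^{-\kappa(x+g(\mathbf r))}.$$

In case (i), $pe^{-qL}e^{L-w}=1$, and the sum over the last rank is a Riemann sum in $v$. With $v_0=e^{\chi-x-g(\mathbf r)/\delta}$, its limit is
$$\int_0^{v_0}(v_0/v)^\kappa\,dv=\frac{v_0}{1-\kappa}.$$
Hence $p\,\mathbb P(E_n)\to\frac12\mathcal Ce^{-x}$. The series for $\mathcal C$ converges because $\delta<1$ and $e^{g(\mathbf r)}$ is comparable with the product of the depths.

The splits above $n/2$ contribute equally. If both $E_{n,B}$ and its time reversal occur, disjoint members of $\mathcal F_B$ lie in the first and last $Bm$ positions. This has probability $O(p^{-2})$. The two contributions therefore add, and (2.1) completes the proof. ∎

*Proof of Theorem 3.3.* The first assertion follows from Theorem 3.1 and Proposition 2.3. More precisely, (C.1) bounds the contribution of segment lengths $k>\gamma$ by $\{\frac12f_+(\gamma)+o_{\mathbb P}(1)\}N^2$. If $m<\gamma$, Theorem 2.4 gives $s_n/N^2\to\frac12f_-(\gamma)$.

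(i) One coordinate attains $s_n$ with probability at least $n^{-\lfloor\gamma\rfloor}$. By (2.1), some coordinate attains it with probability tending to one. Lengths below $\gamma$ cannot exceed $s_n$, and the other lengths fall short with probability tending to one.

(ii) Let $\mathcal K$ be the finite set of minimizers defining $\sigma^{(\gamma)}$. By (C.1), with probability tending to one the scan is attained in $\mathcal K$ or its reflection. Use the notation of Section C.2 with $L=N$, $\rho=\gamma$ and $\sigma_n^*=\min_{k\in\mathcal K}\sigma_{n,k}$.

Put $J=\max\mathcal K$ and $\ell_i=\log(n/\tilde R_i)$ for $i\le J$. Lemma A.1(c) gives $V_k'=O(1)$ for $k\le J$, so $T_k\le\frac12\sum\ell_i^2+CN$. An ordered vector $N\xi$ of rounded heights has probability $O(e^{-N\sum\xi_i})$. If it permits an exceedance, this probability is $O(p^{-1}e^{-NF_n(\xi,0)})$. Lemma C.1 thus localizes exceedances to the sets in $\mathcal F_B$, as before.

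Each placement of such a set in the first $J$ positions has probability asymptotic to $n^{-q}$. The other ranks contribute $O_{\mathbb P}(1)$. Expand the squared displacements as in Step 2. An exceedance at $k\in\mathcal K$ occurs when all $q$ positions are at most $k$ and
$$\log v<-x+\theta_k-\Delta_{n,k}+o_{\mathbb P}(1),\qquad\Delta_{n,k}=\Big(\frac{\sigma_{n,k}}{\sigma_n^*}-1\Big)\frac{Q(\log p,N)}w .$$
Here $\theta_k=-g(\mathbf r)/\delta+O(1)$ depends only on $k$, the pattern and the side of the last rank.

Pass to a subsequence on which every $\Delta_{n,k}$ converges in $[0,\infty]$. At least one limit is zero. Integrate over $v$, and sum over placements, patterns and the two ends. Then $p$ times the exceedance probability tends to $\mathcal C'e^{-x}$, where $0<\mathcal C'<\infty$ does not depend on $x$. By (2.1), the limit along this subsequence is a shifted Gumbel law. Centering at the $e^{-1}$ quantile removes the shift, so convergence holds along the whole sequence.

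Finally, $\sigma_k^2=2\log k+O(1)$. There are thus infinitely many $q$ with $\sigma_k>\sigma_q$ for all $k>q$, and case (i) holds just above each such $q\ge m$. There are also infinitely many $q$ with $q/\sigma_q>k/\sigma_k$ for all $k<q$, and case (ii) holds just below each such $q\ge m$. Between consecutive integers, $f_-$ is constant and $f_+$ is strictly increasing. ∎
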